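\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\ep}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nF}[1]{\lVert #1 \rVert_{\mathcal{F}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof for Adaptive Learning with Unknown Distribution Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mazzetto and Upfal on learning from a drifting distribution. Their algorithm doubles a window of recent samples until two consecutive estimates disagree, and their theorem says that its error is within a constant factor of the best error bound over all windows, up to an iterated logarithm. To compare the algorithm with a window $r$, we look only at the last window not exceeding $r$ that it visits. One inequality for this window and a geometric series give the result, with no potential function, no optimal or balancing window, and no separate analysis of early and late stopping. The algorithm and the assumptions are unchanged, and the constants are smaller. When distances are computed only up to a factor $\alpha$, the same argument reduces the stated loss from $O(\alpha^2)$ to $O(\alpha)$, with no loss in the drift term.
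\end{abstract}

\section{Introduction}
Most guarantees in statistical learning concern a sample drawn from one fixed distribution. Data collected over time often violate this premise, and the learner is then judged on a current distribution from which it may have seen a single point. The usual remedy is to train on a window made of the $r$ latest observations. A long window has a small \emph{statistical error}, but it reaches back to outdated distributions and may have a large \emph{drift error}.

Classical results choose $r$ from a bound on the drift that is supplied in advance \citep{bartlett1992,long1998,mohri2012}, and \citet{hanneke2019} asked whether the data alone can determine it. \citet{mazzetto2023} showed that they can. Their analysis introduces an inflated error bound as a potential function, proves that it decreases whenever the window is doubled, and proves that stopping certifies a large drift. It then bounds the ratio between the final potential and the optimal bound in two cases, according to the position of the optimal window.

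We prove the same theorem, for the same algorithm, without this apparatus. Fix any window $r$, and let $s$ be the last window not exceeding $r$ that the algorithm visits. The statistical error at $s$ is at most a constant times the total error bound at $r$, since otherwise the algorithm would have visited another window not exceeding $r$. The later doublings move the estimate by a geometric series, and this finishes the proof. The geometric series is borrowed from the literature on Lepski's method \citep{lepski1990,pereverzev2005}. Our contribution is the choice of $s$, which also removes a step from the standard analysis of that method. Section~\ref{sec:related} compares the arguments.

\section{Preliminary}
We keep the setting of \citet{mazzetto2023}. The observations $Z_1,\ldots,Z_T$ are independent, take values in a measurable space $\mathcal{Z}$, and have laws $P_1,\ldots,P_T$. A \emph{window} is an integer $1 \leq r \leq T$. Its average distribution and its empirical distribution are
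\begin{align*}
P_T^r(A) \doteq \frac{1}{r}\sum_{t=0}^{r-1} P_{T-t}(A), \hspace{40pt}
\ep_T^r(A) \doteq \frac{1}{r}\sum_{t=0}^{r-1} \mathbf{1}_{\{Z_{T-t}\in A\}} \enspace .
\end{align*}
Given a family $\cF$ of measurable real functions on $\mathcal{Z}$, write $P(f) \doteq \int f\,dP$ and $\nF{P-Q} \doteq \sup_{f\in\cF}|P(f)-Q(f)|$. The task is to select a window $\hat r$ for which $\nF{P_T-\ep_T^{\hat r}}$ is small.

\subsection{Statistical Error}
All that we need to know about the randomness of the sample is the following tail bound.
\begin{assumption}[Uniform Convergence]
\label{assu:sample}
There are known constants $C_{\cF,1},C_{\cF,2}\geq 0$ such that, for each window $r$ and each $\eta\in(0,1)$,
\begin{align*}
\Pr\left( \nF{P_T^r-\ep_T^r} > \frac{C_{\cF,1}+C_{\cF,2}\sqrt{\ln(1/\eta)}}{\sqrt r} \right) \leq \eta \enspace .
\end{align*}
\end{assumption}
The original assumption also includes a bound in expectation, which we do not use.

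\subsection{Drift Error}
The drift over the window $r$ is the unknown quantity $\Delta_r \doteq \max_{0\leq t<r}\nF{P_T-P_{T-t}}$. If $s\leq r$, then $P_T^s$ is an average of distributions that are within $\Delta_r$ of $P_T$. Hence, the triangle inequality gives
\begin{align}
\label{eq:decomposition}
\nF{P_T-\ep_T^s} \leq \nF{P_T^s-\ep_T^s} + \Delta_r \hspace{30pt} \text{for all } s\leq r\leq T \enspace .
\end{align}
No restriction is placed on the drift. The second assumption serves only to run the algorithm.
\begin{assumption}[Computability]
\label{assu:computability}
The distance $\nF{\ep_T^r-\ep_T^{2r}}$ can be computed whenever $r\leq T/2$.
\end{assumption}

\section{Main Result}
Fix a failure probability $\delta\in(0,1)$. The algorithm of \citet{mazzetto2023}, recalled below as Algorithm~\ref{algo}, uses the following bound on the statistical error:
\begin{align}
\label{eq:def-S}
S(r) \doteq \frac{1}{\sqrt r}\left[ C_{\cF,1} + C_{\cF,2}\sqrt{2\ln\frac{\pi^2}{6\delta}} + C_{\cF,2}\sqrt{2\ln(\log_2 r+10)} \right] \enspace .
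\end{align}
We prove their Theorem~1 with explicit constants.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{assu:sample} and~\ref{assu:computability}, with probability at least $1-\delta$, the output $\hat r$ of Algorithm~\ref{algo} satisfies
\begin{align}
\label{eq:main}
\nF{P_T-\ep_T^{\hat r}} \leq \min_{r\leq T}\big[\, 25\,S(r) + 18\,\Delta_r \,\big] \enspace .
\end{align}
\end{theorem}

Substituting \eqref{eq:def-S} gives the form in which the theorem was originally stated:\footnote{As usual, the outer logarithm is read as being at least $1$. Appendix~\ref{appendix:deferred} carries out the substitution, and shows that the original statement needs this convention too.}
\begin{align}
\label{eq:asymptotic}
\nF{P_T-\ep_T^{\hat r}} = O\left( \min_{r\leq T}\left[ \frac{C_{\cF,1}}{\sqrt r} + \Delta_r + C_{\cF,2}\sqrt{\frac{\log(\log(r+1)/\delta)}{r}} \right]\right) \enspace .
\end{align}
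For comparison, the original proof gives \eqref{eq:main} with a coefficient above $400$ in place of $25$, and above $20$ in place of $18$.

When $\cF$ is a family of loss functions, the theorem has the following standard consequence. It is the statement that \citet{mazzetto2023} specialize to binary classification and to linear regression.
\begin{corollary}
\label{coro:erm}
In the setting of Theorem~\ref{thm:main}, let $\hat f$ minimize $\ep_T^{\hat r}(f)$ over $f \in \cF$. With probability at least $1-\delta$,
\begin{align*}
P_T(\hat f)-\inf_{f\in\cF}P_T(f) \leq 2\min_{r\leq T}\big[\, 25\,S(r)+18\,\Delta_r \,\big] \enspace .
\end{align*}
\end{corollary}

\section{Algorithm}
\label{sec:algorithm}
The algorithm starts from the latest sample, and it doubles its window for as long as the estimate changes by no more than four times $S$. We call $1,2,4,\ldots,\hat r$ the \emph{visited} windows. Informally, the algorithm cannot stop while $S$ exceeds the error that we are aiming for, and once $S$ is below that error, the estimate cannot move far.

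\begin{algorithm2e}[H]
\caption{Window Selection by Doubling \citep{mazzetto2023}}
\label{algo}
$u \gets 1$\;
\While{$2u\leq T$ \textnormal{\textbf{and}} $\nF{\ep_T^{u}-\ep_T^{2u}}\leq 4S(u)$}{
    $u \gets 2u$\;
}
\Return $\hat r = u$
\end{algorithm2e}

We use two properties of $S$, valid for all $1\leq s\leq r$:
\begin{align}
\label{eq:S}
S(s)\leq \sqrt{r/s}\;S(r), \hspace{40pt} S(2s)\leq \tfrac34\,S(s) \enspace .
\end{align}
The first holds because the bracket in \eqref{eq:def-S} is non-decreasing. The second holds because doubling the window multiplies the bracket by at most $\sqrt{9/8}$, since $\ln(x+1)\leq \ln x+\frac1{10}\leq\frac98\ln x$ for $x\geq 10$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Assumption~\ref{assu:sample} to each window $2^i\leq T$ with $\eta=\delta/(i+10)^2$. These probabilities sum to less than $\delta$, and each resulting bound is at most $S(2^i)$ because $\sqrt{a+b}\leq\sqrt a+\sqrt b$. By \eqref{eq:decomposition}, with probability at least $1-\delta$,
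\begin{align}
\label{eq:event}
\nF{P_T-\ep_T^u}\leq S(u)+\Delta_r \hspace{25pt}\text{whenever $u\leq r\leq T$ and $u$ is a power of two.}
\end{align}
Suppose that this event occurs. Fix any $r\leq T$, and let $s$ be the largest visited window with $s\leq r$. It exists because the window $1$ is visited. We claim that
\begin{align}
\label{eq:key}
S(s)\leq \sqrt2\,S(r)+\Delta_r \enspace .
\end{align}
If not, then $S(s)>\sqrt2\,S(r)$ forces $2s\leq r$ by \eqref{eq:S}, and $S(s)>\Delta_r$ together with \eqref{eq:event} gives
\begin{align}
\label{eq:test}
\nF{\ep_T^s-\ep_T^{2s}} \leq S(s)+S(2s)+2\Delta_r \leq 4S(s) \enspace .
\end{align}
The algorithm would thus visit $2s\leq r$, contrary to the choice of $s$.

Every doubling between $s$ and $\hat r$ passed the test of the algorithm. Using the triangle inequality, and then \eqref{eq:event}, \eqref{eq:S} and \eqref{eq:key}, we obtain
\begin{align*}
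\nF{P_T-\ep_T^{\hat r}}
\leq \nF{P_T-\ep_T^{s}} + \sum_{k\geq0}4S(2^ks)
\leq \Delta_r+17\,S(s)
\leq 18\,\Delta_r+17\sqrt2\,S(r) \enspace .
\end{align*}
Since $17\sqrt2<25$ and $r$ was arbitrary, the theorem follows.
\end{proof}

\section{Related Work}
\label{sec:related}
The algorithm, the function $S$, and the weighted union bound over powers of two are due to \citet{mazzetto2023}. Their potential is $21S(u)+\nF{P_T-P_T^u}$. It involves the average distributions, so every test on empirical distributions has to be translated into a statement about those averages, and the factor $21$ is tuned to pay for the translation. Our proof follows the empirical distributions themselves, and the comparison with $r$ uses no concentration at windows larger than $r$. The scheme with one proposition for continuing and one for stopping is also used for weak supervision by \citet{mazzetto2025}.

Algorithm~\ref{algo} can be viewed as an instance of the method of \citet{lepski1990}, and \eqref{eq:test} is the basic inequality of that method. In contrapositive form, it is the stopping certificate of \citet[Proposition~5]{mazzetto2023}. The idea of comparing only neighbors on a geometric grid and summing their distances appears in the work of \citet{pereverzev2005} on ill-posed problems, and \citet{devito2010} use it for kernel methods. See also \citet{mathe2006} for an abstract treatment of Lepski's method, and \citet{bauer2010} for rules with few comparisons.

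That literature provides the closest argument to ours. Transferred to the present setting, it defines a \emph{balancing} window, the largest power of two $b \leq T$ with $\Delta_b\leq S(b)$, and has three steps. It shows that the algorithm reaches $b$. It sums the distances from $b$ onward. Finally, it shows that $S(b)=O(\min_r[S(r)+\Delta_r])$, by treating separately the windows $r$ on the two sides of the balance point. We keep the summation. Since our starting point $s$ is visited by definition and depends on $r$, the single claim \eqref{eq:key} replaces the other two steps, and it also accounts for windows $r$ that are not powers of two.

Other short analyses for drifting data concern different algorithms. \citet{mazzetto2024} estimates discrete distributions with data-dependent bounds, and controls the error through an earlier empirical estimate, as we do. \citet{han2024} estimate a drifting mean with a rule inspired by \citet{goldenshluger2008}, and compare their output with an arbitrary window, as we do. Both proofs have two cases, according to whether the competing window is shorter or longer than the selected one. Both algorithms also compare non-consecutive windows, as does that of \citet{huang2023}. Assumption~\ref{assu:computability} does not supply those distances, and these analyses do not cover Algorithm~\ref{algo}.

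\section{Conclusion and Limitations}
The adaptive guarantee of \citet{mazzetto2023} follows from a union bound, one inequality at the last visited window not exceeding the competitor, and a geometric series. As there is no potential to tune, the argument is easy to modify. Appendix~\ref{appendix:approximation} applies it to approximately computed distances, and shows along the way that the coefficient $18$ in Theorem~\ref{thm:main} can be lowered to $2$.

The proof relies on the decay of $S$, through the estimate $\sum_{k\geq0}S(2^ks)=O(S(s))$. A data-dependent bound on the statistical error need not have this property, and in that case our argument does not replace the pairwise comparisons of \citet{mazzetto2024} and \citet{han2024}.

\begin{thebibliography}{99}

\bibitem[Bartlett(1992)]{bartlett1992}
P.~L. Bartlett.
Learning with a slowly changing distribution.
In \emph{Conference on Computational Learning Theory (COLT)}, 1992.

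\bibitem[Bauer(2010)]{bauer2010}
F.~Bauer.
Applying Lepskij-balancing in practice.
arXiv:1008.0657, 2010.

\bibitem[De~Vito et~al.(2010)]{devito2010}
E.~De~Vito, S.~Pereverzyev, and L.~Rosasco.
Adaptive kernel methods using the balancing principle.
\emph{Foundations of Computational Mathematics}, 10(4):455--479, 2010.

\bibitem[Goldenshluger and Lepski(2008)]{goldenshluger2008}
A.~Goldenshluger and O.~Lepski.
Universal pointwise selection rule in multivariate function estimation.
\emph{Bernoulli}, 14(4):1150--1190, 2008.

\bibitem[Han et~al.(2024)]{han2024}
E.~Han, C.~Huang, and K.~Wang.
Model assessment and selection under temporal distribution shift.
In \emph{International Conference on Machine Learning (ICML)}, 2024. arXiv:2402.08672.

\bibitem[Hanneke and Yang(2019)]{hanneke2019}
S.~Hanneke and L.~Yang.
Statistical learning under nonstationary mixing processes.
In \emph{Artificial Intelligence and Statistics (AISTATS)}, 2019.

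\bibitem[Huang and Wang(2023)]{huang2023}
C.~Huang and K.~Wang.
A stability principle for learning under non-stationarity.
arXiv:2310.18304, 2023.

\bibitem[Lepski(1990)]{lepski1990}
O.~V. Lepski.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and its Applications}, 35(3):454--466, 1990.

\bibitem[Long(1998)]{long1998}
P.~M. Long.
The complexity of learning according to two models of a drifting environment.
In \emph{Conference on Computational Learning Theory (COLT)}, 1998.

\bibitem[Math\'e(2006)]{mathe2006}
P.~Math\'e.
The Lepskii principle revisited.
\emph{Inverse Problems}, 22(3):L11--L15, 2006.

\bibitem[Mazzetto(2024)]{mazzetto2024}
A.~Mazzetto.
An improved algorithm for learning drifting discrete distributions.
In \emph{Artificial Intelligence and Statistics (AISTATS)}, 2024. arXiv:2403.05446.

\bibitem[Mazzetto et~al.(2025)]{mazzetto2025}
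A.~Mazzetto, R.~Esfandiarpoor, A.~Singirikonda, E.~Upfal, and S.~Bach.
An adaptive method for weak supervision with drifting data.
In \emph{Artificial Intelligence and Statistics (AISTATS)}, 2025. arXiv:2306.01658.

\bibitem[Mazzetto and Upfal(2023)]{mazzetto2023}
A.~Mazzetto and E.~Upfal.
An adaptive algorithm for learning with unknown distribution drift.
In \emph{Neural Information Processing Systems (NeurIPS)}, 2023. arXiv:2305.02252.

\bibitem[Mohri and Mu\~noz Medina(2012)]{mohri2012}
M.~Mohri and A.~Mu\~noz Medina.
New analysis and algorithm for learning with drifting distributions.
In \emph{Algorithmic Learning Theory (ALT)}, 2012.

\bibitem[Pereverzev and Schock(2005)]{pereverzev2005}
S.~Pereverzev and E.~Schock.
On the adaptive selection of the parameter in regularization of ill-posed problems.
\emph{SIAM Journal on Numerical Analysis}, 43(5):2060--2076, 2005.

\end{thebibliography}

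\appendix

\section{Deferred Proofs}
\label{appendix:deferred}

\begin{proof}[Derivation of \eqref{eq:asymptotic} from \eqref{eq:main}]
Let $L \doteq \max\{1,\log_2(\log_2(r+1)/\delta)\}$. Since $\log_2r+10\leq11\log_2(r+1)$ and $\ln(11\pi^2/6)<3$, the two natural logarithms in \eqref{eq:def-S} sum to at most $3+L\leq4L$. The inequality $\sqrt{2a}+\sqrt{2b}\leq2\sqrt{a+b}$ then gives $S(r)\leq (C_{\cF,1}+4C_{\cF,2}\sqrt L)/\sqrt r$.
\end{proof}

\textbf{Remark.} The maximum with $1$ changes $L$ by at most a factor $2$, unless $r=1$ and $\delta>1/2$. In that corner no proof can dispense with it. Take $T=2$, let $\cF$ contain only the identity on $\mathbb{R}$, and let $P_1$ and $P_2$ be point masses at $1$ and $0$. Assumption~\ref{assu:sample} holds with $C_{\cF,1}=0$ and $C_{\cF,2}=1$. The algorithm returns $\hat r=2$ and has error $1/2$, whereas without the maximum the term $r=1$ of \eqref{eq:asymptotic} would tend to $0$ as $\delta\to1$.

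\begin{proof}[Proof of Corollary~\ref{coro:erm}]
Let $\epsilon=\nF{P_T-\ep_T^{\hat r}}$. Every $f\in\cF$ satisfies
$P_T(\hat f)\leq\ep_T^{\hat r}(\hat f)+\epsilon\leq\ep_T^{\hat r}(f)+\epsilon\leq P_T(f)+2\epsilon$,
and Theorem~\ref{thm:main} bounds $\epsilon$.
\end{proof}

\section{Relaxing Assumption~\ref{assu:computability}}
\label{appendix:approximation}
Let $\alpha\geq1$, and suppose that for each $u\leq T/2$ we can only compute a number $A_u$ with
\begin{align*}
A_u\leq\nF{\ep_T^u-\ep_T^{2u}}\leq\alpha A_u \enspace .
\end{align*}
\citet[Appendix~B]{mazzetto2023} run Algorithm~\ref{algo} with the test $A_u\leq4S(u)$, and they state the error bound $O(\min_r[\alpha^2S(r)+\alpha\Delta_r])$. For the same algorithm, our proof saves a factor $\alpha$ in each term.

\begin{theorem}
\label{thm:approximation}
Let Assumption~\ref{assu:sample} hold, and let $\hat r$ be the output of Algorithm~\ref{algo} with the test $A_u\leq4S(u)$. With probability at least $1-\delta$,
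\begin{align*}
\nF{P_T-\ep_T^{\hat r}}\leq\min_{r\leq T}\big[\,25\alpha\,S(r)+2\,\Delta_r\,\big] \enspace .
\end{align*}
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:event} occurs, and take $r$ and $s$ as in the proof of Theorem~\ref{thm:main}. Inequality \eqref{eq:test} implies $A_s\leq4S(s)$, so the proof of \eqref{eq:key} is unchanged. By \eqref{eq:event} and \eqref{eq:key},
\begin{align*}
\nF{P_T-\ep_T^s}\leq\sqrt2\,S(r)+2\Delta_r \enspace .
\end{align*}
If the algorithm goes beyond $s$, then $2s>r$ by the choice of $s$, and \eqref{eq:S} gives $S(s)\leq\sqrt2\,S(r)$. The doublings after $s$ therefore move the estimate by at most $\sum_{k\geq0}4\alpha S(2^ks)\leq16\sqrt2\,\alpha S(r)$. We add the two bounds and use $\sqrt2(1+16\alpha)\leq25\alpha$.
\end{proof}

The linear dependence on $\alpha$ cannot be improved for this algorithm. In the example of Appendix~\ref{appendix:deferred}, move the point mass $P_1$ to $8\alpha S(1)$. The value $A_1=4S(1)$ is then a valid approximation, and it passes the test. The resulting error is $4\alpha S(1)$, while $\min_r[S(r)+\Delta_r]\leq S(1)$.

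\end{document}
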